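# The Price of Transfer Q⋆: Rollout Lower Bounds and Two Phase Transitions for Decoding from an Exactly Aligned Baseline

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer Q⋆ (TQ⋆) decodes from a baseline aligned at temperature $\beta$, tilting each token at temperature $\alpha$ by the baseline's expected reward. Its guarantees concern exact expectations, while its implementation pays for rollouts at every token. We ask how many rollouts *any* decoder needs in the worst case to come within a fixed $\varepsilon\in(0,1)$ of the reward of exact TQ⋆. We assume rewards in $[0,1]$, a fixed vocabulary of at least three tokens, an exactly aligned baseline, and exact next-token probabilities for both the baseline and its reference model.

Let $\alpha\to0$, let $\beta=\alpha^{-\gamma}$, and let the response length $T\ge\alpha^{-3/2}$ be polynomial in $1/\alpha$. For $\gamma<5/4$, the answer is $\Theta\big(T/(\alpha\max\{1,\beta\})^2\big)$, even with backtracking and adaptive search. For $5/4<\gamma<3/2$, the length drops out, and the answer is $\alpha^{-7/2}\beta^{-2}$ up to a squared logarithm. For $\gamma>3/2$, two rollouts suffice.

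## 1 Introduction

Decoding-time alignment replaces gradient updates with computation during generation. In Transfer Q⋆, Chakraborty et al. [1] score each candidate token by the reward that an aligned baseline would go on to earn. Their Theorem 1 bounds the suboptimality of the resulting policy and its divergence from the supervised fine-tuned (SFT) model. The theorem uses exact scores. Their Algorithm 1 estimates the scores by completing the response once per candidate at every position.

**The difficulty.** There are two reasons to hope that most of this work is avoidable. First, the baseline's expected reward is a bounded martingale, so it changes appreciably at only a few positions of a typical response. A decoder might try to locate these by binary search. Second, an aligned baseline encodes a soft value function in its probability ratio with the SFT model [3], and reading this ratio takes no rollouts. A lower bound has to survive both shortcuts.

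> *With access to both models, how cheaply can a decoder earn the reward of Transfer Q⋆?*

**Our approach** starts from the fact that the two models reveal one exponential moment of the future reward. Our decoders spend rollouts only on the part of the score that this moment leaves undetermined. Our hard instances hide all their information in that part.

Our **contributions**, in the direct-transfer model of Section 2, are as follows.

- **A lower bound for all decoders.** For $\beta\le1$, a fixed vocabulary of size at least three, and $\log^2T\ll1/\alpha\le T^{2/3}$, the optimal cost is $\Theta(T/\alpha^2)$ rollouts and $\Theta(T^2/\alpha^2)$ model calls. With a small enough constant fraction of this budget, every decoder earns almost $0$ on some instance where TQ⋆ earns almost $1$.
- **Two phase transitions.** When $T\gg\alpha^{-3/2}$ is polynomial in $1/\alpha$, the cost decreases as $\beta^{-2}$ once $\beta>1$, with two abrupt drops. It loses its dependence on $T$ near $\beta=\alpha^{-5/4}$, and it becomes constant near $\beta=\alpha^{-3/2}$.
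- **Decoders attaining the bounds.** In the first regime, we sample the TQ⋆ distribution exactly at the optimal cost, so the guarantees of [1] hold with no estimation error. In the other two, we sample it to within $\varepsilon$ in total variation, at a cost optimal up to a squared logarithm.

Appendix A discusses earlier work and the tools that we borrow.

## 2 Problem Formulation: The Cost of Transfer Decoding

### 2.1 Token-level model

Fix a prompt. An *instance* has a prefix tree of depth at most $T$, with at most $k$ children per node. Its leaves $y$ are the complete responses, with rewards $r(y)\in[0,1]$. It also has two positive distributions on the leaves, related as in the direct-transfer setting of [1]:
$$\rho_{\rm BL}(y)=\rho_{\rm sft}(y)\,e^{r(y)/\beta}/Z .$$
We write $P=\rho_{\rm BL}$, and use one letter for a distribution on responses, its prefix probabilities and its next-token probabilities. Put
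$$\lambda=\frac1\alpha\ge2,\qquad \Lambda=\frac1{\alpha\max\{1,\beta\}},\qquad V(s)=\mathbb E_P[r\mid s].$$

**The TQ⋆ policy.** Theorem 1 of [1] analyzes the policy
$$Q(z\mid s)\ \propto\ P(z\mid s)\,e^{\lambda V(sz)} .$$
Throughout, $Q$ denotes this distribution, and $V_{\rm Alg}=\mathbb E_Q[r]$.

### 2.2 Decoders and their cost

A *decoder* is a randomized algorithm that knows $T,k,\alpha,\beta$. It starts by opening the root, and may then open any child of any opened prefix. Each opening is a *model call*. It reveals the exact next-token probabilities of both models or, at a leaf, the reward. The decoder outputs an opened leaf.

Its number of *rollouts* is the number of maximal opened prefixes. Extending an opened prefix along one path, partly or to the end, therefore costs at most one rollout. The model includes best-of-$N$, beam search, blockwise decoding, particle methods and tree search.

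Call a decoder *$\varepsilon$-competitive* if its expected reward is at least $V_{\rm Alg}-\varepsilon$ on every instance. Let $\mathcal N$ be the infimum, over such decoders, of the worst-case expected number of rollouts.

## 3 Proposed Approaches: Decoding from the Transfer Residual

### 3.1 What the two models reveal

Summing the alignment identity over the leaves below $s$ gives
$$M(s):=\mathbb E_P[e^{-r/\beta}\mid s]=\frac{\rho_{\rm sft}(s)}{Z\,P(s)},\qquad \rho_{\rm sft}(z\mid s)=P(z\mid s)\frac{M(sz)}{M(s)}. \tag{1}$$
One complete response reveals $Z$. After that, $M$ is known at every opened prefix and at its children. Define
$$\varphi(x)=\frac{1-e^{-x/\beta}}{1-e^{-1/\beta}},\qquad A(s)=\lambda\,\mathbb E_P[\varphi(r)\mid s],\qquad W(s)=\lambda V(s)-A(s).$$
The function $A$ is computable from $M$. We call $W$ the *transfer residual*.

The function $\varphi$ is concave and increasing, and it fixes $0$ and $1$. For $\beta\ge1$ we also have $|\varphi''|\le2/\beta$ on $[0,1]$. Hence $0\le\varphi(x)-x\le\min\{1,1/\beta\}$, and
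$$W\text{ is a }P\text{-martingale with values in }[-\Lambda,0]. \tag{2}$$
One baseline rollout from $s$ gives an unbiased estimate $\widehat W(s)\in[-\Lambda,0]$.

The policy $R(z\mid s)\propto P(z\mid s)e^{A(sz)}$ needs no further lookahead, and $Q(z\mid s)\propto R(z\mid s)e^{W(sz)}$. When $\Lambda$ is small, our decoders propose long stretches of text from $R$ and correct them by rejection.

### 3.2 What they hide

The following picture is informal; the proofs are in Appendices B and C.

At a few hidden positions, the tokens $-1,0,1$ respectively lower, preserve and raise $W$. Playing $0$ at such a position changes no value along the path, so binary search does not find the position. Yet TQ⋆ plays $0$ less often there, by a relative amount of order $\Lambda^2$ when $\Lambda$ is small. We can arrange about $\lambda$ such positions on one response. The deficit is then statistically significant once $\lambda\Lambda^4\gg1$, and we give reward $1$ only to responses that display it.

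Below that threshold, we enlarge the deficit by correlating the hidden steps with small visible steps of $A$. This works until $\lambda\Lambda^2\approx1$.

### 3.3 Theoretical Results and Insights

**Theorem 1.** *Fix $k\ge3$ and $\varepsilon\in(0,1)$. There are $c,C>0$, depending only on $k$ and $\varepsilon$, such that the following hold for all $\lambda\ge2$, $\beta>0$ and $T\ge\lambda^{3/2}$.*

1. *If $\lambda\min\{1,\Lambda\}^4\ge C\log^2T$, then*
$$c\,T\Lambda^2\le\mathcal N\le C\,T\Lambda^2.$$
2. *If $\lambda\Lambda^4\le c$ and $\lambda\Lambda^2\ge C\log^2\lambda$, then*
$$c\,\frac{\lambda^{3/2}\Lambda^2}{\log^2\lambda}\le\mathcal N\le C\,\lambda^{3/2}\Lambda^2 .$$
3. *If $\lambda\Lambda^2\le c$, then $\mathcal N\le2$.*

*The decoder in statement 1 samples $Q$ exactly. Those in statements 2 and 3 are within $\varepsilon$ of $Q$ in total variation.*

For $\beta=\alpha^{-\gamma}$, $\alpha\to0$, and $T\ge\alpha^{-3/2}$ polynomial in $1/\alpha$, the theorem reads as follows.

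| Exponent | Optimal number of rollouts |
|---|---|
| $\gamma\le0$ | $\Theta(T\alpha^{-2})$ |
| $0\le\gamma<5/4$ | $\Theta(T\alpha^{-2}\beta^{-2})$ |
| $5/4<\gamma<3/2$ | $\widetilde\Theta(\alpha^{-7/2}\beta^{-2})$ |
| $\gamma>3/2$ | at most $2$ |

**Remark 1 (Quadratic work).** Under the hypothesis of statement 1, the optimal expected number of model calls is $\Theta(T^2\Lambda^2)$. The lower bound therefore does not come from charging short explorations as full rollouts. See Appendix C.4.

**Remark 2 (The cost of the original guarantee).** Theorem 1 of [1] bounds the suboptimality gap by $\beta\,\mathrm{KL}(\rho^*\|\rho_{\rm sft})-\alpha h_\alpha$. Here $\rho^*$ maximizes expected reward, and $h_\alpha=\mathrm{KL}(Q\|P)$ is the accumulated token-level divergence. For small enough $\beta$, this bound is close to $0$ on the hard instance of statement 1, while the decoder with too few rollouts has gap close to $1$. So the guarantee itself requires $\Omega(T/\alpha^2)$ rollouts in that range. See Appendix C.4.

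## 4 Conclusions

In the regimes of Theorem 1, earning the reward of TQ⋆ is essentially as hard as sampling its whole distribution. For $\beta\le1$, the worst-case cost grows linearly with the length even when both models are fully visible. A weakly aligned baseline makes decoding cheaper, because its exponential moment nearly determines its mean.

These are worst-case results, and the upper bounds rely on exact alignment and exact probabilities. We leave open the logarithmic windows around the two thresholds, the $\log^2\lambda$ factor in statement 2, and the dependence on $k$ and $\varepsilon$.

# Appendix

## A Detailed Description of Related Works

**Alignment via decoding.** TQ⋆ [1] applies the controlled decoding rule of [2] to an aligned baseline. Zhou et al. [6] show that this rule can be suboptimal for the KL-regularized objective. Our question is different: we take its reward as the benchmark and ask what it costs.

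Identity (1) is the soft-value interpretation of the log-ratio in [3], and such ratios guide decoding in [4, 5]. Our contribution is to determine how many rollouts the ratio can replace.

**Complexity of guided generation.** The papers [11, 12] sample a reward-tilted distribution using an approximate value oracle. Golowich et al. [12] prove that myopic particle methods need $\Omega(\log T/\log\log T)$ particles. Their target and oracle differ from ours, so the bounds are not directly comparable. Ours apply to every decoder and require only that it match the reward. We know of no earlier lower bound for this task, and no earlier appearance of the two thresholds.

**Exact sampling.** The exponential Bernoulli race of [7], applied at each token, samples $Q$ with $O(T\lambda^4k^2\log(\lambda k))$ rollouts. We use the Poisson exponentiation coin described there, and the two-coin algorithm of [8]. For $\Lambda$ bounded below, our upper bound simply combines the cascade of [9] with coupling from the past [10], and we claim no novelty for that step. The new upper bounds are those for small $\Lambda$, which use far fewer than one rollout per token.

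The moment estimate in Lemma 3 is Khas'minskii's argument [13]. The hard instance is a statistical variant of the combination locks familiar from reinforcement learning.

## B Analysis Details: Upper Bounds

We spend one initial rollout to learn $Z$.

For $t>0$, we can flip a coin of bias $e^{tW(s)}$ as follows [7]. Take $\mathrm{Poisson}(t\Lambda)$ rollouts from $s$, and let each one veto with probability $-\widehat W(s)/\Lambda$. Return heads if there is no veto.

In B.1–B.3 we assume $\Lambda\le1/30$, and $\lesssim$ hides absolute constants.

### B.1 The variation of the residual

At a non-leaf prefix $s$, let $\Delta=W(sz)-W(s)$. By (2), $|\Delta|\le\Lambda$ and $\mathbb E_P\Delta=0$. Using the next-token distributions at $s$, define
$$h=\|\sqrt R-\sqrt P\|_2,\quad \tilde h=\|\sqrt Q-\sqrt P\|_2,\quad v=\mathbb E_Q\Delta^2,\quad g=\log\mathbb E_Re^{\Delta}.$$
Thus $Q=Re^{\Delta-g}$. The decoder knows $h(s)$ once it opens $s$. Unindexed sums run over the prefixes at which tokens are drawn.

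**Lemma 2.**

(a) *$\mathrm{KL}(Q\|R)\le\mathbb E_Q\sum v\le22\lambda\Lambda^2$ and $\mathbb E_Q\sum h^2\le3\lambda$.*

(b) *At every prefix, $|g|\le4v+2h\sqrt v+2\Lambda h^2$.*

(c) *Run $Q$ from any prefix up to a stopping time for which $\sum h^2\le1$ surely. Then $\mathbb E_Q\sum v\le70\Lambda^2$.*

*Proof.* Write $Q-P=(\sqrt Q-\sqrt P)\big(2\sqrt Q-(\sqrt Q-\sqrt P)\big)$. Cauchy–Schwarz gives
$$|\mathbb E_Q\Delta|\le2\tilde h\sqrt v+\Lambda\tilde h^2. \tag{3}$$
The expected increment of $W^2$ under $Q$ is therefore
$$v+2W(s)\,\mathbb E_Q\Delta\ \ge\ v-4\Lambda\tilde h\sqrt v-2\Lambda^2\tilde h^2\ \ge\ v/2-10\Lambda^2\tilde h^2.$$
Since $0\le W^2\le\Lambda^2$, from any prefix and up to any stopping time we have
$$\mathbb E_Q\sum v\le2\Lambda^2+20\Lambda^2\,\mathbb E_Q\sum\tilde h^2. \tag{4}$$

Squared Hellinger distance is at most KL divergence. By Jensen's inequality,
$$\log\frac{Q(z\mid s)}{P(z\mid s)}\le\lambda\big(V(sz)-V(s)\big).$$
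Telescoping, as in the proof of [1, Theorem 1], gives $\mathbb E_Q\sum\tilde h^2\le\lambda$. So (4) yields $\mathbb E_Q\sum v\le22\lambda\Lambda^2$.

Next, $e^{-g}=\mathbb E_Qe^{-\Delta}$. The one-step divergence of $Q$ from $R$ thus satisfies
$$0\le\mathbb E_Q\Delta-g\le\mathbb E_Q[e^{-\Delta}-1+\Delta]\le v. \tag{5}$$
This bounds $\mathrm{KL}(Q\|R)$ by the chain rule. It also gives $|h-\tilde h|\le\sqrt v$ by the triangle inequality. Hence $\mathbb E_Q\sum h^2\le2\lambda+44\lambda\Lambda^2\le3\lambda$, which proves (a).

For (b), combine (3), (5) and $\tilde h\le h+\sqrt v$. For (c), substitute $\tilde h^2\le2h^2+2v$ in (4) to get $(1-40\Lambda^2)\,\mathbb E_Q\sum v\le42\Lambda^2$. ∎

### B.2 Replacing tokens by segments

Fix $\delta\in[0,1]$, and cut a response into *segments* as follows. A segment starting at $s$ is a single token if $h(s)\ge\delta$. Otherwise it is extended as far as possible subject to $\sum h^2\le\delta^2$. In both cases the segment has $\sum h^2\le a_s^2$, where $a_s=\max\{\delta,h(s)\}$.

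Let $Q_\delta$ generate one segment at a time, choosing its endpoint $s'$ with probability
$$Q_\delta(s'\mid s)=R(s'\mid s)\,e^{W(s')-W(s)}/K_s ,$$
where $K_s$ is the normalizer. Note that $Q_0=Q$.

**Lemma 3.** $\mathrm{KL}(Q\|Q_\delta)\lesssim\lambda\Lambda^2(\Lambda^2+\delta^2)$.

*Proof.* A segment with $h(s)\ge\delta$ contributes no divergence. For any other segment, let $S,H,G$ be the sums of $v,h^2,g$ over it. Take expectations under $Q$, conditionally on its start.

The ratio $Q_\delta/Q$ on this segment is $e^G/\mathbb Ee^G$. Its divergence is therefore
$$\log\mathbb Ee^G-\mathbb EG\le\mathbb E[e^G-1-G]\le\mathbb E[G^2e^{|G|}].$$
By Lemma 2(b), Cauchy–Schwarz and $H\le\delta^2$, we have $|G|\le4S+2\delta\sqrt S+2\Lambda H$. Consequently
$$|G|\le5S+2,\qquad G^2\lesssim S^2+\delta^2S+\Lambda^2\delta^2H .$$

Now $S^n\le n!\sum_{t_1\le\dots\le t_n}v_{t_1}\cdots v_{t_n}$. Applying Lemma 2(c) to the innermost sum $n-1$ times gives
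$$\mathbb ES^n\le n!\,(70\Lambda^2)^{n-1}\,\mathbb ES .$$
Because $350\Lambda^2<1/2$, expanding the exponential yields
$$\mathbb E[Se^{5S}]\lesssim\mathbb ES,\qquad \mathbb E[S^2e^{5S}]\lesssim\Lambda^2\,\mathbb ES.$$
Also $He^{5S}\le H+5Se^{5S}$. The segment's divergence is thus
$$\lesssim(\Lambda^2+\delta^2)\,\mathbb ES+\Lambda^2\delta^2\,\mathbb EH.$$
Sum over segments by the chain rule and apply Lemma 2(a). ∎

### B.3 Sampling many segments with few rollouts

Give a segment starting at $s$ the weight $x_s=3\Lambda a_s+\Lambda^2$. Since $a_s\le\sqrt2$, we have $x_s\le1/2$. A *batch* is a run of segments that ends as soon as its total weight reaches $1$ or it reaches a leaf.

**Lemma 4.** *From any opened segment boundary, the next batch of $Q_\delta$ can be sampled exactly with $O(1)$ expected rollouts.*

*Proof.* **Step 1: a small unbiased estimate of $K_s-1$.** For a prefix $u$ in the segment, abbreviate $P_u=P(u\mid s)$ and $R_u=R(u\mid s)$. Put $\Delta_u=W(u)-W(s)$. By (2), with sums over the possible endpoints,
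$$K_s-1=\sum_u(R_u-P_u)W(u)+\sum_uR_u\sum_{n\ge2}\frac{\Delta_u^n}{n!}. \tag{6}$$

Consider the first term. It vanishes if $a_s=0$, so suppose $a=a_s>0$. Let $b_u\ge0$ be $a^2$ minus the sum of $h^2$ spent in reaching $u$ from $s$. Define
$$\Psi(u)=(\sqrt{R_u}-\sqrt{P_u})^2+b_u\sqrt{R_uP_u},\qquad \Phi(u)=\frac{\Psi(u)}{2a}+a(R_u+P_u).$$
If $u$ is not an endpoint, then
$$\sum_z\sqrt{R_{uz}P_{uz}}=\big(1-h(u)^2/2\big)\sqrt{R_uP_u},\qquad b_{uz}=b_u-h(u)^2\ge0.$$
Summing over the children thus raises the first term of $\Psi$ by $h(u)^2\sqrt{R_uP_u}$, and lowers the second by at least as much. Hence $\sum_z\Phi(uz)\le\Phi(u)$. Moreover $\Phi(s)=5a/2$, and $|R_u-P_u|\le\Phi(u)$ by the AM–GM inequality.

Walk down from $s$, moving from $u$ to $uz$ with probability $\Phi(uz)/\Phi(u)$. With the remaining probability, stop and return $Y_1=0$. On reaching an endpoint $u$, return
$$Y_1=\Phi(s)\,\frac{R_u-P_u}{\Phi(u)}\,\widehat W(u).$$
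The walk reaches $u$ with probability $\Phi(u)/\Phi(s)$. So $Y_1$ is unbiased for the first term of (6), and $|Y_1|\le3\Lambda a$.

For the second term, draw an endpoint $u$ from $R$, and draw $n\ge2$ with probability $2^{1-n}$. Let $Y_2$ be $2^{n-1}/n!$ times a product of $n$ independent copies of $\widehat W(u)-\widehat W(s)$. This estimate is unbiased, and $|Y_2|\le\Lambda^2$.

So $Y=Y_1+Y_2$ lies in $[-x_s,x_s]$, has mean $K_s-1$, and costs $O(1)$ expected rollouts.

**Step 2: a coin of bias $(1-x_s)/K_s$.** Write $x=x_s$ and repeat the following round [8]. With probability $(1-x)/(1+x)$, return heads. Otherwise draw a fresh $Y$ and return tails with probability $(x+Y)/(2x)$. The overall probability of heads is
$$\frac{1-x}{(1-x)+(x+K_s-1)}=\frac{1-x}{K_s}.$$
The expected number of draws of $Y$ is at most $2x/(1-x)\le4x$.

**Step 3: rejection.** Propose a batch from $R$, with segment boundaries $s_0,\dots,s_m$. Its weight is at most $3/2$, so $\prod_{j<m}(1-x_{s_j})\ge e^{-3}$. Accept if the following independent coins all show heads:

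- the $m$ coins of Step 2;
- a coin of bias $e^{W(s_m)}$;
- a coin of known bias $e^{-3}/\prod_{j<m}(1-x_{s_j})$.

The acceptance probability is $e^{W(s_0)-3}$ times the ratio $Q_\delta/R$ of the batch. An accepted batch therefore has the right law, and each attempt succeeds with probability at least $e^{-4}$. An attempt costs $O(1+\sum_jx_{s_j})=O(1)$ in expectation. ∎

### B.4 Proof of the upper bounds in Theorem 1

**Statement 3.** For small $c$ we have $\Lambda\le1/30$. Output one sample of $R$. Lemma 2(a) and Pinsker's inequality bound its distance from $Q$ by $\varepsilon$.

**Statement 2.** Let $\delta=c_1\varepsilon/(\Lambda\sqrt\lambda)$, where $c_1$ is a small absolute constant. For suitable $c$ and $C$, the hypotheses give $\Lambda\le1/30$ and $\Lambda\le\delta\le1$. By Lemma 3 and Pinsker's inequality, $Q_\delta$ is within $\varepsilon/4$ of $Q$.

Sample $Q_\delta$ batch by batch. If the accepted prefix ever has $\sum h^2>H_0:=12\lambda/\varepsilon$, finish with the baseline instead. By Lemma 2(a) and Markov's inequality, this happens with probability at most $\varepsilon/4+\varepsilon/4$. The output is therefore within $\varepsilon$ of $Q$.

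Any two consecutive segments have $\sum h^2\ge\delta^2$. An accepted prefix with $\sum h^2\le H_0$ thus has $J\le1+2H_0/\delta^2$ segments, and $\sum a_s\le\delta J+H_0/\delta$. Since $\Lambda\le\delta$, its total weight is
$$\lesssim1+\Lambda H_0/\delta\lesssim\lambda^{3/2}\Lambda^2/\varepsilon^2 .$$
This bounds the number of batches, and Lemma 4 bounds the cost of each.

**Statement 1, for $\Lambda\le1/30$.** Use Lemma 4 with $\delta=0$. By Cauchy–Schwarz and Lemma 2(a), the expected number of batches is at most
$$1+T\Lambda^2+3\Lambda\,\mathbb E_Q\sum h\ \le\ 1+T\Lambda^2+3\Lambda\sqrt{3T\lambda}.$$
The hypotheses give $\lambda\Lambda^4\ge1$, and hence $T\Lambda^2\ge\lambda$. So the bound is $O(T\Lambda^2)$.

**Statement 1, for $\Lambda>1/30$.** We sample each token separately, with weights $w_z=R(z\mid s)e^{W(sz)}$. Let $j\ge0$ be least with $2^j\ge\Lambda$, and put $t=2^{-j}$.

Given two tokens, propose one in proportion to $R(z\mid s)^t$, and accept it with probability $e^{tW(sz)}\ge1/e$. Repeating until acceptance chooses between them in proportion to $w_z^t$, at expected cost $O(1)$.

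Repeating pairs of such comparisons until the two agree doubles the exponent [9]. Agreement has probability at least $1/2$, so the expected cost grows by a factor of at most $4$. After $j$ doublings, we can compare two tokens in proportion to $w_z$ at expected cost $O(\Lambda^2)$.

Now define a random map on tokens. Pick $z'$ uniformly, and send each other token to the winner of an independent comparison with $z'$. The resulting chain is reversible for $w$. Any two tokens merge with probability at least $1/(4k)$, as one sees by considering the heaviest $z'$. Coupling from the past [10] therefore gives an exact sample after $O(k\log k)$ maps in expectation. The total cost is $O(T\Lambda^2k^2\log k)$. ∎

## C Analysis Details: Lower Bounds

Both lower bounds follow from one construction.

**Proposition 5.** *For each $\eta\in(0,1/10)$ there are $C_0,c_0>0$ with the following property. Let $2\le\lambda\le T$, $L=\log T$ and $\kappa=\frac{\eta^2}{80}\min\{1,\Lambda\}$. Suppose that integers $D\ge1$, $\ell\ge2$ and a real $\tau\ge0$ satisfy, with $\zeta=\kappa(\kappa+\tau)$,*
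$$\frac{C_0L}{\zeta^2}\le D\le\frac{\lambda}{C_0L},\qquad D\ell\le\frac T2,\qquad\tau^2\ell\le1,\qquad\tau\ell\le\sqrt\lambda. \tag{7}$$
*If a decoder uses at most $c_0\,\zeta D\ell\max\{1,\Lambda\}^2$ expected rollouts on every instance with $k=3$, then on some such instance its expected reward is at most $V_{\rm Alg}-(1-9\eta)$.*

We take $C_0$ large and $c_0$ small in terms of $\eta$. Since $\zeta\le1$, condition (7) then makes $\lambda$, $T$ and $D$ as large as we need.

### C.1 A random instance

We specify $P$ and $r$, and set $\rho_{\rm sft}\propto Pe^{-r/\beta}$. The baseline is then exactly aligned. Put
$$d=\beta\log\cosh\frac{\eta}{2\beta},\qquad\theta=\frac{4\kappa}{\lambda d},\qquad q=\frac1\ell,\qquad\mu=\frac{\zeta D}{1200}.$$
The quantity $d$ decreases in $\beta$, and $\log\cosh x\ge0.4x^2$ on $[0,1]$. Hence $\eta^2\min\{1,1/\beta\}/10\le d\le\eta/2$, and
$$\theta\le\frac1{2\max\{1,\Lambda\}}. \tag{8}$$

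**Blocks.** A response passes through up to $D$ blocks. Each block has $\ell$ *search tokens*, uniform on $\{-1,0,1\}$, followed by a *gate token*, uniform on {exit, continue}.

Every prefix $s$ at which a search token is drawn has an independent hidden mark $\xi(s)\sim\mathrm{Bernoulli}(q)$. Within the current block, let $B$ be the sum of the tokens so far. Let $\sigma$ be the first nonzero token played at a marked prefix of this block, or $0$ if there is none.

**Exits.** An exit from block $j$ is followed by $m=\lceil8\log_2T\rceil$ uniform binary tokens, and then by $\lfloor T/8\rfloor$ forced tokens. This leads to one of $2^m$ *type nodes*. Given the marks, all type nodes have independent hidden types $\omega\in\{-1,1\}$, each with mean $\theta\sigma$ for the $\sigma$ of its exit.

A type node has two equally likely leaves. With $u=\eta+2(jL+\tau B)/\lambda$, their rewards are
$$u\ \text{ and }\ u+\eta\quad\text{if }\omega=1,\qquad\qquad\text{both }\ u+\eta/2-d\quad\text{if }\omega=-1.$$
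By the choice of $d$, the two types have the same value of $M$. The mean reward is $u+(\eta-d)/2+\omega d/2$. By (7), $u\in[0,3\eta]$.

Write $\bar u_j=\eta+2jL/\lambda+(\eta-d)/2$, and let $u_*=\bar u_{D+1}\le3\eta$.

**Vaults.** Continuing at all $D$ gates leads to a *vault* $y$. Let $I(y)$ be the set of search prefixes on its path at which the token $0$ is played. The vault is *unlocked* if
$$F(y):=\sum_{s\in I(y)}(\xi(s)-q)\le-\mu .$$
A vault has a rare leaf, of baseline probability $p_0=e^{-(1-4\eta)\lambda}\le T^{-3}$, and one other leaf. If it is unlocked, their rewards are $1$ and $u_*$ respectively. Otherwise both have the reward $u'$ defined by
$$e^{-u'/\beta}=p_0e^{-1/\beta}+(1-p_0)e^{-u_*/\beta}.$$
By monotonicity and Jensen's inequality, $u_*\le u'\le u_*+p_0$.

The tree has depth at most $T$. Every reward is at most $4\eta$, except at the rare leaves of unlocked vaults.

The tree and $P$ are deterministic. So is $M$ at all type nodes and vaults, and hence at all their ancestors. By (1), **a decoder learns about the hidden variables only from the types of the type nodes it opens and the status of the vaults it opens.**

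### C.2 TQ⋆ reaches an unlocked vault

**Lemma 6.** *Averaged over the instance, $V_{\rm Alg}\ge1-2\eta$.*

*Proof.* Give an exit from block $j$ the *nominal value* $\bar u_j+2(\tau B+\kappa\sigma)/\lambda$. This is its value averaged over the types. Give each vault the nominal value $u_*$, and extend to earlier prefixes by averaging under $P$.

There are at most $3^T$ exits. By Hoeffding's inequality, all nominal values are within $T^{-3}$ of the true ones, except with probability $2\cdot3^Te^{-T^2/2}$. When they are, the true and nominal TQ⋆ processes, run up to an exit or a vault, differ in total variation by at most $2\lambda T^{-2}\le2/T$. We may therefore analyze the nominal process.

For fixed marks, $B$ and $\sigma$ are $P$-martingales that start each block at $0$. The nominal value of continuing after block $j$ is thus a fixed average of $\bar u_{j+1},\dots,\bar u_{D+1}$. Within a block, $\lambda$ times the nominal value is a constant plus $\tau B+\kappa\sigma$. So the search token $z$ is chosen with probability proportional to
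$$\exp\Big(\big(\tau+\kappa\,\xi(s)\,\mathbf 1[\sigma=0]\big)z\Big). \tag{9}$$

*The process rarely exits.* At a gate, the exit probability is at most $e^{2\tau B+2\kappa-2L}$. The steps with $\xi(s)=1$ and $\sigma=0$ together contribute at most $1$ to $B$. Every other step has mean at most $\tau$, so it satisfies $\mathbb Ee^{2\tau z}\le e^{4\tau^2}$ by Hoeffding's lemma. Hence $\mathbb Ee^{2\tau B}\le e^6$, and the total exit probability is at most $e^7/T$.

*The vault is usually unlocked.* Suppress the exits and average over the marks. Each visited prefix has a fresh mark, so the $D$ blocks contribute independently to $F$.

Let $f(x)=1/(1+2\cosh x)$. By (9), a step contributes to $F$ with conditional mean
$$q(1-q)\big(f(\tau+\kappa)-f(\tau)\big)\,\mathbf 1[\sigma=0].$$
On $[0,2]$ we have $-f'(x)\ge x/37$, so $f(\tau)-f(\tau+\kappa)\ge\zeta/74$. Also $1-q\ge1/2$, and before each step $\Pr(\sigma=0)\ge(1-q)^\ell\ge1/4$. Each block therefore has mean at most $-\zeta/600$, and $\mathbb EF\le-2\mu$.

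In absolute value, a block contributes at most one plus the number of marks it meets. That number is $\mathrm{Binomial}(\ell,1/\ell)$, so the contribution has second moment at most $5$. Chebyshev's inequality and (7) give
$$\Pr(F>-\mu)\le5D/\mu^2\le\eta.$$

At an unlocked vault, TQ⋆ takes the rare leaf with odds at least $p_0e^{\lambda(1-u_*)}\ge e^{\eta\lambda}$. For large $C_0$, the error terms other than Chebyshev's sum to at most $\eta$. ∎

### C.3 A cheaper decoder does not

Put $n=D\ell$ and $N=(c_0/\eta)\,\zeta n\max\{1,\Lambda\}^2$. Note that $N\le T^3$.

**Lemma 7.** *A decoder that opens at most $N$ type nodes and at most $T^4$ vaults opens an unlocked vault with probability at most $2\eta$.*

*Proof.* Fix the decoder's random bits, and answer all its calls as though every vault were locked. This run agrees with the real one until the first vault with $F\le-\mu$ is opened. It suffices to bound the probability that the modified run opens such a vault.

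Let $\omega_i$ be the type of the $i$th distinct type node opened, and let $\sigma_i(\xi)$ be the value of $\sigma$ at its exit. Given the marks, the transcript has likelihood
$$\prod_i\frac{1+\theta\sigma_i(\xi)\,\omega_i}{2}. \tag{10}$$

**Step 1: the posterior along a path factorizes.** Fix a vault $y$. The value $\sigma_i$ depends only on marks at prefixes where the path to node $i$ plays a nonzero token. At most one such prefix lies in $I(y)$, namely the one where that path leaves the path to $y$. If there is one, assign $i$ to it.

Condition on the transcript and on all marks outside $I(y)$. By (10), the marks in $I(y)$ are then independent. The mark at $s$ has odds $e^{X_s}q/(1-q)$, where
$$X_s=\sum_{i\text{ assigned to }s}\log\frac{1+\theta\sigma_i^1\omega_i}{1+\theta\sigma_i^0\omega_i}.$$
Here $\sigma_i^1$ and $\sigma_i^0$ are the values of $\sigma_i$ when $\xi(s)=1$ and $\xi(s)=0$. Since $\theta\le1/2$, each summand is at most $3\theta$ in absolute value.

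Let $E_y$ be the event
$$\sum_{s\in I(y)}|X_s|\le\frac{\mu\ell}2=\frac{\zeta n}{2400}.$$
This event is determined by the information on which we conditioned.

**Step 2: with probability at least $1-\eta$, every $E_y$ holds.** If $\Lambda\le1$, this is automatic for small $c_0$, because the sum is at most $3\theta N$.

Suppose $\Lambda>1$. Then $\zeta\ge(\eta^2/80)^2$, and (8) gives $\theta^2N\le c_0\zeta n/(4\eta)$. For this step, condition instead on all the marks. Fix $y$ and a sign $e_s\in\{-1,1\}$ for each $s\in I(y)$.

The sum $\sum_se_sX_s$ has at most $N$ terms, adapted to the order in which the types are revealed. Each term lies in $[-3\theta,3\theta]$. Up to sign, its conditional mean is a KL divergence between two Bernoulli laws whose parameters lie in $[1/4,3/4]$ and differ by at most $\theta$. That divergence is at most $6\theta^2$.

For small $c_0$ we have $6\theta^2N\le\zeta n/4800$, and the Azuma–Hoeffding inequality gives
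$$\Pr\Big(\sum_se_sX_s>\frac{\zeta n}{2400}\Big)\le\exp\Big(-\frac{(\zeta n/4800)^2}{18\theta^2N}\Big)\le e^{-3n}.$$
There are $3^n$ vaults and at most $2^n$ sign patterns for each. The union bound gives $(6e^{-3})^n\le\eta$.

**Step 3: on $E_y$, the vault is very likely locked.** Return to the conditioning of Step 1. The posterior probability $p_s$ of a mark satisfies
$$\min\{p_s,q\}\ge q(1-|X_s|).$$
So the number of marks in $I(y)$ stochastically dominates a sum of independent Bernoulli variables with means $\min\{p_s,q\}$. On $E_y$, this sum has mean at least $q|I(y)|-\mu/2$ and at most $qn=D$.

The vault is unlocked only if there are at most $q|I(y)|-\mu$ marks. By the lower-tail Chernoff bound and (7), this has conditional probability at most
$$e^{-\mu^2/(8D)}\le T^{-5}.$$
The transcript determines whether $y$ is opened. Hence
$$\sum_y\Pr\big(y\text{ opened},\,E_y,\,F(y)\le-\mu\big)\le T^{-5}\sum_y\Pr(y\text{ opened})\le\frac1T\le\eta .$$
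Adding the failure probability from Step 2 proves the lemma. ∎

*Proof of Proposition 5.* Stop the decoder just before it would exceed $N$ rollouts. By Markov's inequality, this happens with probability at most $\eta$. No type node or vault is an ancestor of another, so the stopped decoder opens at most $N$ of them, and Lemma 7 applies.

Averaged over the instance, the decoder's reward is thus at most $4\eta+\eta+2\eta=7\eta$. By Lemma 6, its average shortfall from $V_{\rm Alg}$ is at least $1-9\eta$. Some instance has at least this shortfall. ∎

### C.4 Proof of the lower bounds in Theorem 1 and the remarks

Take $\eta=(1-\varepsilon)/10$, so that $1-9\eta>\varepsilon$. Implicit constants now depend on $\eta$.

**Statement 1.** Choose
$$\tau=0,\qquad D=\Big\lfloor\frac\lambda{C_0L}\Big\rfloor,\qquad\ell=\Big\lfloor\frac T{2D}\Big\rfloor .$$
Then $\zeta=\kappa^2$, $\ell\ge2$ and $D\ell\ge T/4$. For large $C$, the hypothesis gives $\kappa^4D\ge C_0L$, so (7) holds. Proposition 5 yields
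$$\mathcal N\gtrsim\kappa^2T\max\{1,\Lambda\}^2\gtrsim T\Lambda^2 .$$

**Statement 2.** Here $\Lambda\le\lambda^{-1/4}\le1$. Apply Proposition 5 with depth $\lceil\lambda^{3/2}\rceil\le T$, so that $L=\Theta(\log\lambda)$. Choose
$$D=\Big\lfloor\frac\lambda{C_0L}\Big\rfloor,\qquad\ell=\Big\lfloor\frac{\kappa^2D}{C_0L}\Big\rfloor,\qquad\tau=\ell^{-1/2}.$$
For large $C$ we have $2\le\ell\le\sqrt\lambda$. Also $\zeta^2D\ge\kappa^2D/\ell\ge C_0L$, so (7) holds. Therefore
$$\mathcal N\gtrsim\kappa D\sqrt\ell\gtrsim\frac{\kappa^2D^{3/2}}{\sqrt L}\gtrsim\frac{\lambda^{3/2}\Lambda^2}{\log^2\lambda}.$$
This completes the proof of Theorem 1. ∎

**Proof of Remark 1.** A rollout takes at most $T+1$ model calls, which gives the upper bound.

For the lower bound, each type node lies behind its own run of $\lfloor T/8\rfloor$ forced tokens. A decoder stopped after $N\lfloor T/8\rfloor\le T^4$ calls therefore satisfies the hypothesis of Lemma 7. The proof of Proposition 5 then gives a lower bound of $\eta N\lfloor T/8\rfloor\gtrsim T^2\Lambda^2$ expected calls. ∎

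**Proof of Remark 2.** Use the parameters of statement 1, with $\eta$ small and $\beta\le\eta/(3T)$. On the instance given by Proposition 5, $V_{\rm Alg}\ge1-9\eta$, and the decoder's suboptimality gap is at least $1-9\eta$.

The event $\{r=1\}$ has probability at least $1-15\eta$ under $Q$ and at most $p_0$ under $P$. By data processing,
$$\alpha\,\mathrm{KL}(Q\|P)\ge(1-15\eta)(1-4\eta)-\alpha\log2\ge1-20\eta.$$
Since $Z\ge1$, every leaf has $\rho_{\rm sft}(y)\ge3^{-T}e^{-\lambda-1/\beta}$. Hence $\beta\,\mathrm{KL}(\rho^*\|\rho_{\rm sft})\le1+\eta$. The suboptimality bound of [1] is therefore at most $21\eta$ on this instance. ∎
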